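# A Critical Temperature for Spline Variational Inference with Concrete Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline Automatic Differentiation Variational Inference (S-ADVI) fits a mixture of $K$ B-spline densities by maximizing an importance weighted objective with $T$ samples. Its guarantees assume exact draws from the mixture, whereas the algorithm averages draws from all components, using Concrete weights of temperature $\Lambda$. In this paper, we determine how small $\Lambda$ must be. For factorized posteriors that are positive and Lipschitz on the support of the splines, there is a sharp transition at
$$\Lambda\log K=\log\frac{2T}{2T-1}.$$
Above it, no local maximizer is consistent, even if the temperature tends to zero. Below it, a consistent local maximizer exists, and we identify its boundary layer and its first-order bias. When $K\Lambda\to\infty$, it inflates every posterior variance by the factor $1+T\Lambda+o(\Lambda)$.

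## 1 INTRODUCTION

Variational inference (VI) approximates a posterior by optimizing over a tractable family. S-ADVI (Shao, Yu and Feng, 2024) takes this family to be the mixtures of normalized B-splines, which become arbitrarily flexible as knots are added. Its authors bound the Kullback–Leibler (KL) error of the maximizer of the importance weighted autoencoder (IWAE) objective. Shao, Gu and Yu (2026) extend the method and the bounds to dependent latent variables.

These bounds concern an objective that neither algorithm evaluates. To make sampling differentiable, both algorithms replace the choice of a mixture component by a Concrete-weighted average of all components. They then evaluate the original spline density at this average. The justification is that the Concrete distribution becomes categorical at zero temperature. That limit holds for a fixed number of components, while consistency requires the number to grow.

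We therefore ask how the temperature must depend on the numbers of knots and importance samples for the relaxed objective to recover the posterior. To our knowledge, this question has not been studied.

Our contributions are as follows. (i) We show that the relaxed objective is unbounded above, so that only its local maxima are meaningful. (ii) We find the exact threshold for the existence of a consistent local maximizer. It depends on neither the posterior nor the spline degree. (iii) Below the threshold, we compute the boundary profile, the bias and the leading constant of the KL error. The threshold and the bias both worsen as the IWAE bound is tightened.

## 2 BACKGROUND

### 2.1 Importance Weighted Variational Inference

Fix an observation $\boldsymbol x$, and let $p$ be the posterior density of $\boldsymbol z=(z_1,\dots,z_J)$. After $\log p_\theta(\boldsymbol x)$ is subtracted, the IWAE objective (Burda et al., 2016) is
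$$\mathbb E\log\frac1T\sum_{t=1}^T\frac{p(\boldsymbol z_t)}{q(\boldsymbol z_t)},$$
where the $\boldsymbol z_t$ are independent draws from $q$. It is at most zero and vanishes at $q=p$. The case $T=1$ is the evidence lower bound.

### 2.2 Spline Densities

Let $0=\upsilon_0<\dots<\upsilon_{H+1}=1$. Let $B_1,\dots,B_K$ be the B-splines of degree $\varrho\ge1$ with repeated end knots, so that $K=H+\varrho+1$ and $\sum_kB_k=1$. Put $a_k=\int B_k$ and $b_k=B_k/a_k$. The S-ADVI family on $[0,1]^J$ is
$$q=\prod_{j=1}^Jq_j,\qquad q_j=\sum_{k=1}^K\gamma_{jk}b_k,\qquad \gamma_{jk}>0,\quad\sum_k\gamma_{jk}=1 .$$
The coefficients are strictly positive, as the Concrete distribution requires. Location and scale parameters are treated in Remark 4.6.

## 3 THE RELAXED OBJECTIVE OF S-ADVI

### 3.1 Sampler and Objective

For one coordinate, take independent variables $W_k\sim b_k$ and $\xi_k\sim\mathrm{Exponential}(\text{rate }\gamma_k)$. The sampler in Section 3.2 of Shao, Yu and Feng (2024) returns
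$$Y=\sum_kU_kW_k,\qquad U_k=\xi_k^{-1/\Lambda}\Big/\sum_i\xi_i^{-1/\Lambda}.$$
Here $U$ has the Concrete distribution with parameter $\gamma$ and temperature $\Lambda$. Write $r_j$ for the density of $Y$ in coordinate $j$, and put $w_j=p_j/q_j$, where $p_j$ is the $j$-th posterior marginal. For a factorized posterior, the algorithm performs stochastic gradient ascent on
$$\mathcal L(\gamma)=\mathbb E\,\Phi,\qquad \Phi=\log\frac1T\sum_{t=1}^T\prod_{j=1}^Jw_j(Y_{tj}),\tag{1}$$
where the $Y_{tj}\sim r_j$ are independent. We take the component draws to be exact and the roughness penalty to be zero.

### 3.2 Origin of the Threshold

The following heuristic is not used in the proofs. The ratio of the two largest Concrete weights behaves like $V^{1/\Lambda}$, with $V$ uniform on $(0,1)$. So $Y$ stays within one knot spacing of an exact draw with probability about
$$m=K^{-\Lambda}.$$
If $q=p(1+g)$ and $g$ oscillates at the scale of the knots, then $r\approx p(1+mg)$. Expanding (1) gives $\mathcal L\approx\{1-\frac1{2T}-m\}\int pg^2$. Oscillations should therefore be rewarded once $\Lambda\log K$ exceeds
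$$\tau_T=\log\frac{2T}{2T-1}.$$

## 4 PROPERTIES OF THE RELAXED OBJECTIVE

We first show that (1) has no global maximizer (Lemma 4.1). Theorems 4.2 and 4.3 then treat the two sides of the threshold, and Theorem 4.4 gives the bias. Throughout, $T$, $J$, $\varrho$ and a constant $M$ are fixed, and we assume the following.

*(A1)* The posterior is $\prod_jp_j$, where each $p_j$ is an $M$-Lipschitz density on $[0,1]$ with $M^{-1}\le p_j\le M$.

*(A2)* Every knot interval has length between $(MK)^{-1}$ and $MK^{-1}$.

**Lemma 4.1.** *If $H\ge2$, then $\sup_\gamma\mathcal L(\gamma)=+\infty$ for every $\Lambda>0$.*

Theorem 4.2 shows that above the threshold a whole neighborhood of the posterior contains no local maximum. It is proved in Section S.1.3.

**Theorem 4.2.** *For every $\epsilon>0$ there is $c=c(\epsilon,T,J,\varrho,M)>0$ with the following property. Suppose that $K\ge1/c$ and*
$$\frac{\tau_T+\epsilon}{\log K}\le\Lambda\le c .$$
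*Then at every stationary point of $\mathcal L$ with $\sum_j\|q_j-p_j\|_1\le c$, the second derivative of $\mathcal L$ is positive in some direction. In particular, every local maximizer has $\sum_j\|q_j-p_j\|_1>c$.*

Theorem 4.3 shows that $\tau_T$ is sharp. It is proved in Section S.1.4. Put $d(y)=\min(y,1-y)$.

**Theorem 4.3.** *Let $K\to\infty$, with $\Lambda>0$ and $\limsup\Lambda\log K<\tau_T$. For all large $K$, $\mathcal L$ has a local maximizer $\widehat\gamma$ whose density satisfies*
$$D_{KL}(\widehat q\,\|\,p)\le C(\Lambda^2+K^{-2}).$$
*Moreover, for every $j$ and uniformly in $y\in[0,1]$,*
$$\frac{\widehat q_j(y)}{p_j(y)}=\frac1{1-T\,[1-\max\{d(y),K^{-1}\}^{\Lambda}]}+o(1).\tag{2}$$

To describe the bias, let $p$ be a density on $[0,1]$, extended by zero. Put $F_p^+(y)=\int_0^yp$, $F_p^-=1-F_p^+$, and
$$\mathcal Bp(y)=p(y)\int_0^1p(x)\log\frac1{|y-x|}\,dx+\sum_\pm F_p^\pm(y)\int_0^1\frac{p(y\pm u)-p(y)}{u}\,du .$$
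Under (A1), $|\mathcal Bp_j|\le C\log(1/d)$, so $\mathcal Bp_j\in L^2$. The next theorem is proved in Section S.1.5.

**Theorem 4.4.** *In Theorem 4.3, suppose also that $K\Lambda\to\infty$. Then, in $L^2[0,1]$,*
$$\widehat q_j=p_j-T\Lambda\,\mathcal Bp_j+o(\Lambda),\qquad \widehat r_j=p_j-(T-1)\Lambda\,\mathcal Bp_j+o(\Lambda).$$
*The constant $\mathcal I=\sum_j\int(\mathcal Bp_j)^2/p_j$ is positive, and*
$$D_{KL}(\widehat q\,\|\,p)\sim\tfrac12T^2\Lambda^2\mathcal I,\qquad \mathcal L(\widehat\gamma)\sim\tfrac12T\Lambda^2\mathcal I,\qquad \frac{\operatorname{Var}(\widehat q_j)}{\operatorname{Var}(p_j)}=1+T\Lambda+o(\Lambda).$$

**Remark 4.5.** For large $T$, the critical temperature is about $1/(2T\log K)$. As $\Lambda\log K$ approaches $\tau_T$, the ratio (2) at the endpoints approaches $2$ for every $T$. In Theorem 4.4 we have $\mathcal L(\widehat\gamma)>0$, so even the consistent solution reports a value above the log evidence.

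**Remark 4.6.** For a fixed support $\prod_j[\mu_j,\mu_j+\sigma_j]$, the objective equals a constant plus (1) for the truncated and rescaled posterior. Theorem 4.2 therefore covers joint local maximizers in $(\mu,\sigma,\gamma)$ whenever that posterior satisfies (A1).

Conversely, suppose $p_j\in C^1[0,1]$. At $\widehat\gamma$, the derivative for moving the left endpoint inward tends to $-1+\int(1-y)p_j'=-p_j(0)$. This is because $\widehat r_j\to p_j$ in $L^1$ and the importance weights tend to one in probability. For the right endpoint the limit is $-p_j(1)$. Both are negative, so the solution of Theorem 4.3 is also a joint local maximizer over supports inside $[0,1]^J$.

## 5 RELATED WORKS

The closest results are the KL bounds of Shao, Yu and Feng (2024) and Shao, Gu and Yu (2026). They concern exact sampling and involve no temperature, so our theorems do not contradict them.

The Concrete distribution is due to Maddison et al. (2017) and Jang et al. (2017); see Chow (2022) for its properties. Jankowiak and Karaletsos (2019) use a soft mixture sampler as a baseline. It is known that inserting relaxed samples into an unrelaxed objective can destroy the lower bound. Maddison et al. point this out, and Kuśmierczyk and Klami (2020) and Gourevitch et al. (2026) illustrate it. Lemma 4.1 is a simple instance. We know of no earlier threshold for the existence of consistent local maxima.

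The term $1/(2T)$ comes from the familiar variance expansion of the IWAE gap (Domke and Sheldon, 2018). Rainforth et al. (2018) show that large $T$ degrades the signal-to-noise ratio of gradient estimates. The effect found here is present even with exact gradients.

Normalized powers of Poisson arrival times have a Poisson–Dirichlet law (Pitman and Yor, 1997), so $Y$ is a finite analogue of a Poisson–Dirichlet mean. Size-biased sampling and fractional integrals are established tools for such means (James et al., 2008; Pitman, 2018), and Lemma S.1 adapts them. The exponential weights in Section S.1.4 follow the localization idea behind maximum-norm estimates for finite element projections (Douglas et al., 1975).

## 6 EXAMPLES

For a uniform posterior with $J=1$,
$$\mathcal Bp(y)=1+(1-2y)\log\frac y{1-y},\qquad \mathcal I=\frac{\pi^2+3}9 .$$
To first order the fitted density is U-shaped, and its KL error is asymptotic to $(\pi^2+3)T^2\Lambda^2/18$.

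Numerically, $\tau_1\approx0.693$ and $\tau_{10}\approx0.051$. The classification experiments of Shao, Yu and Feng (2024) use $T=10$, final temperature $0.05$ and $5\le K\le13$. This gives $\Lambda\log K$ between $0.08$ and $0.13$, so the threshold is on the scale used in practice. Our asymptotic theorems make no claim about those runs.

## 7 DISCUSSION

Annealing the temperature to zero does not by itself make the relaxed objective consistent. The temperature must fall below $\tau_T/\log K$, up to a factor $1+o(1)$. Unbiased pathwise gradients for mixtures (Graves, 2016; Figurnov et al., 2018) avoid the relaxation altogether.

Several questions remain open. We have not treated the case $\Lambda\log K\to\tau_T$, dependent posteriors, or posteriors that vanish within the support of the splines. We have not shown that stochastic gradient ascent finds $\widehat\gamma$. Finally, the unstable directions oscillate at the scale of the knots, so we expect a strong enough roughness penalty to move the threshold.

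---

# Supplementary Materials

## S.1 ADDITIONAL LEMMAS AND PROOF DETAILS

Except in the proof of Lemma 4.1, we work along sequences with $K\to\infty$ and $\Lambda\to0$, so that $\Lambda^\Lambda\to1$. Constants $C$ and $c$ do not depend on $K$, $\Lambda$ or $\gamma$. Functions on $[0,1]$ are extended by zero, and we drop $j$ when only one coordinate is involved.

We use two standard consequences of (A2); see Schumaker (2007, Chapter 4).

- **(F1)** We have $a_k\asymp1/K$ and $|B_k'|\le CK$, and the support of $B_k$ has length $O(1/K)$. Hence the supremum and total variation of $b_k$ are $O(K)$.
- **(F2)** If $B_k$ is not identically zero on a knot interval $I$, then $|\beta_k|\le CK\int_I|\sum_i\beta_iB_i|$ for all real coefficients $\beta_i$.

Let $\nu(du)=\Lambda u^{\Lambda-1}du$ on $(0,1)$, which is the law of $V^{1/\Lambda}$. Define
$$\mathcal A_\pm f(y)=\int f(y\pm u)\,\nu(du),\qquad Q=F_p^+\mathcal A_++F_p^-\mathcal A_-,\qquad P=F_p^-\mathcal A_++F_p^+\mathcal A_- ,$$
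and put $\mathcal A=\mathcal A_++\mathcal A_-$.

### S.1.1 Proof of Lemma 4.1

In one coordinate, let $\gamma_1,\gamma_K\to1/2$ and let the other coefficients tend to zero. Couple the samplers by holding each $\gamma_k\xi_k$ fixed. Then $Y\to UW_1+(1-U)W_K$ almost surely, where $U$ is independent of the $W_k$ and has a positive density on $(0,1)$. With positive probability the limit lies in $(\upsilon_1,\upsilon_H)$, where $q\to0$ uniformly. On this event $\Phi\to\infty$. For fixed $K$, $\Phi$ is bounded below uniformly in $\gamma$, so Fatou's lemma gives the claim. ∎

### S.1.2 The Law of a Relaxed Draw

Let $A$ be a set of indices with $\sum_{i\in A}\gamma_i\ge1/2$. Let $\xi_A^*=\min_{i\in A}\xi_i$, and let $X_A$ be the $W_i$ with the minimizing index. Then $\xi_A^*$ is exponential and independent of $X_A$, whose density is proportional to $\sum_{i\in A}\gamma_ib_i$. Put
$$\zeta_A=\Big(\sum_{i\in A}\xi_i^{-1/\Lambda}\Big)^{-\Lambda},\qquad Z_A=\zeta_A^{1/\Lambda}\sum_{i\in A}\xi_i^{-1/\Lambda}W_i .$$
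We write $(\zeta_k,Z_k)$ when $A$ omits only $k$, and $(\zeta,Y)$ when it omits nothing.

Let $S$ be the sum of $(\xi_A^*/\xi_i)^{1/\Lambda}$ over the non-minimizing $i\in A$. Given the minimum and its index, each such $\xi_i$ has density at most $\gamma_i$ on $(\xi_A^*,\infty)$. Hence $\mathbb E[S\mid\xi_A^*]\le\xi_A^*\Lambda/(1-\Lambda)$. Since $\zeta_A=\xi_A^*(1+S)^{-\Lambda}$ and $|Z_A-X_A|\le S$,
$$\zeta_A\le\xi_A^*,\qquad \mathbb E(\xi_A^*-\zeta_A)\le C\Lambda^2,\qquad \mathbb E|Z_A-X_A|\le C\Lambda.\tag{S.1}$$

Suppose the densities $q$ are uniformly integrable, as they are when $q\le C$ or $\|q-p\|_1\to0$. Then $\max_k\gamma_k\to0$, and (S.1) gives, uniformly in $k$ and $y$,
$$\mathbb E[\zeta_k;\pm(y-Z_k)>0]=F_q^\pm(y)+o(1),\qquad \Pr(|y-Z_k|\le\Lambda)=o(1).\tag{S.2}$$
The same holds for $(\zeta,Y)$. Finally,
$$Y=Y_k(\xi_k/\zeta_k),\qquad\text{where}\quad Y_k(v)=\frac{W_k+v^{1/\Lambda}Z_k}{1+v^{1/\Lambda}},$$
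and $\xi_k$, $W_k$ and $(\zeta_k,Z_k)$ are independent.

**Lemma S.1.** *(i) If $\|q-p\|_1\to0$, then $\|r-p\|_1\to0$.*

*(ii) Suppose $q\le C$ and $\Lambda\log K\le C$. There are functions $c^\pm=F_q^\pm+o(1)$ such that*
$$r=\mathcal Rq+O(1/K),\qquad \mathcal R=c^+\mathcal A_++c^-\mathcal A_-,$$
*with both errors uniform on $[0,1]$. The densities of $Y$ and of every $Z_k$ are at most $C$, and $\|\mathcal Rp-p\|_2\le C\Lambda$. If also $p$ is fixed and $\|q-p\|_1\to0$, then $\mathcal Rp-p=\Lambda\mathcal Bp+o(\Lambda)$ in $L^2$.*

*Proof.* Write $\mathbb Ef(Y)=\sum_k\mathbb E[U_kf(Y)]$ and integrate over $\xi_k=v\zeta_k$. The factor $U_k=(1+v^{1/\Lambda})^{-1}$ cancels the Jacobian of $W_k\mapsto Y_k(v)$, so
$$r(y)=\sum_k\gamma_k\,\mathbb E\int_0^\infty\zeta_k\mathrm e^{-\gamma_k\zeta_kv}\,b_k\{y+v^{1/\Lambda}(y-Z_k)\}\,dv .$$
Substitute $u=v^{1/\Lambda}|y-Z_k|$ and put $\Theta_k=\zeta_k|y-Z_k|^{-\Lambda}$. This gives
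$$r(y)=\sum_{k,\pm}\gamma_k\int b_k(y\pm u)\,\mathbb E\big[\Theta_k\mathrm e^{-\gamma_k\Theta_ku^\Lambda};\pm(y-Z_k)>0\big]\,\nu(du).\tag{S.3}$$

(i) On $\{|y-Z_k|>\Lambda\}$ we have $\zeta_k\le\Theta_k\le2\zeta_k$. By (S.2), the expectation in (S.3) is at least $F_q^\pm(y)-o(1)$. Also $\|\mathcal A_\pm q-p\|_1\le\|q-p\|_1+C\Lambda$. Thus $\|(p-r)_+\|_1\to0$, which suffices because both functions are densities.

(ii) Here $\gamma_k\le C/K$. Let $\Sigma=\sum_i\xi_i^{-1/\Lambda}(y-W_i)$, and let $\Sigma_k$ omit the $k$-th term, so that $\Theta_k=|\Sigma_k|^{-\Lambda}$. Take $A=\{k\}^c$. Given all variables except $X_A$, the density of $\Sigma_k$ is at most $CK(\xi_A^*)^{1/\Lambda}$. A variable $G$ with density at most $D$ has $\mathbb E|G|^{-\beta}\le(2D)^\beta/(1-\beta)$ for $0<\beta<1$. Therefore
$$\sup_{a\in\mathbb R}\mathbb E|\Sigma_k+a|^{-4\Lambda}\le CK^{4\Lambda}\le C.\tag{S.4}$$
In particular, removing the exponential from the expectation in (S.3) changes it by $O(1/K)$.

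Let $\varphi_\pm(a)=|a|^{-\Lambda}\mathbf 1\{\pm a>0\}$ and $c^\pm(y)=\mathbb E\varphi_\pm(\Sigma)$. Conditioning on $\xi_k=\theta$ gives
$$|c^\pm(y)-\mathbb E\varphi_\pm(\Sigma_k)|\le\gamma_k\int_0^\infty\mathbb E\big|\varphi_\pm\{\Sigma_k+\theta^{-1/\Lambda}(y-W_k)\}-\varphi_\pm(\Sigma_k)\big|\,d\theta .$$
On $\{\theta>2\Theta_k\}$, the relative change in the argument is at most $(\Theta_k/\theta)^2$. This part of the integral is thus at most $C\mathbb E\Theta_k^2$. By Cauchy–Schwarz and (S.4), the other part is at most $C\int_0^\infty\Pr(2\Theta_k\ge\theta)^{1/2}d\theta\le C$.

This proves $r=\mathcal Rq+O(1/K)$ with $c^\pm\le C$, and so $r\le C$. The argument allows zero coefficients. After renormalizing, it therefore also bounds the density of $Z_k$.

Now $c^\pm=\mathbb E[\zeta|y-Y|^{-\Lambda};\pm(y-Y)>0]$. Since $r\le C$, we have $|y-Y|^{-\Lambda}=1-\Lambda\log|y-Y|+O(\Lambda^2)$ in the $L^2$ norm of the probability space. By (S.2), $c^\pm=F_q^\pm+o(1)$. By (S.1) and truncation of the logarithm,
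$$c^+(y)+c^-(y)=1+\Lambda\int q(x)\log\frac1{|y-x|}\,dx+o(\Lambda)$$
uniformly in $y$. Finally,
$$\frac{\mathcal Rp-p}\Lambda=\frac{c^++c^--1}\Lambda\,p+\sum_\pm c^\pm\int_0^1\{p(\cdot\pm u)-p\}\,u^{\Lambda-1}du .$$
The right side is bounded in absolute value by $C\log(1/d)$. Dominated convergence gives the remaining claims. ∎

We next differentiate $r$, treating the rates $\gamma_k$ as free variables. Write $\partial_k=\partial/\partial\gamma_k$.

**Lemma S.2.** *Suppose $\|q-p\|_1\to0$. The following hold uniformly in $k$ and $l$.*

*(i) We have $\|\partial_kr\|_1\le CK^\Lambda$ and $\|\partial_k\partial_lr\|_1\le CK^{2\Lambda}$. Under $r$, the functions $\gamma_k\partial_kr/r$ and $\gamma_k\gamma_l\partial_k\partial_lr/r$ have bounded moments of each order.*

*(ii) If $|f|\le C$ and $f$ is $CK$-Lipschitz on $[0,1]$, then*
$$\int f\,\partial_kr=\int b_k\,Pf+o(1)+O\Big(K^{2\Lambda}\sup_{v\ge1}\{\mathbb Ef(Y_k(v))^2\}^{1/2}\Big).$$

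*Proof.* (i) The two ratios are conditional expectations, given $Y$, of fixed polynomials in the standard exponentials $\gamma_k\xi_k$ and $\gamma_l\xi_l$. This gives the moment bounds.

For $l\ne k$, let $\Psi(\theta,\theta')$ be the density of $Y$ given $\xi_k=\theta$ and $\xi_l=\theta'$, with the value $\infty$ allowed. Take $A=\{k,l\}^c$ and condition on everything except $X_A$, which then has some density $b_i$. Changing $\xi_k$ from $\infty$ to $\theta$ changes
$$Y=\frac{X_A+\alpha}{\beta}\quad\text{into}\quad\frac{X_A+\alpha+\rho W_k}{\beta+\rho},\qquad \beta\ge1,\quad\rho=(\xi_A^*/\theta)^{1/\Lambda}.$$
On $[0,1]$, the two conditional densities are $\beta b_i(\beta y-\alpha)$ and $(\beta+\rho)b_i\{\beta y-\alpha+\rho(y-W_k)\}$. Their $L^1$ distance is at most $\rho+2\rho\,\mathrm{TV}(b_i)\le CK\rho$, and also at most $2$. Hence
$$\|\Psi(\theta,\theta')-\Psi(\infty,\theta')\|_1\le C\Delta(\theta),\qquad\Delta(\theta)=\min\{1,(K^\Lambda/\theta)^4\}.$$
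By symmetry, $\Psi(\theta,\theta')-\Psi(\infty,\theta')-\Psi(\theta,\infty)+\Psi(\infty,\infty)$ has norm at most $C\Delta(\max\{\theta,\theta'\})$.

The first two $\gamma$-derivatives of $\gamma\mathrm e^{-\gamma\theta}$ integrate to zero over $\theta$, and are bounded in absolute value by $1$ and $2\theta$. Integrating them against these differences proves the bounds for $\partial_kr$, $\partial_k^2r$ and $\partial_k\partial_lr$.

(ii) With $\chi(a)=(1-a)\mathrm e^{-a}$, the same differentiation gives
$$\int f\,\partial_kr=\int_0^\infty\mathbb E\big[\zeta_k\,\chi(\gamma_k\zeta_kv)\{f(Y_k(v))-f(Z_k)\}\big]\,dv .$$
Since $|Y_k(v)-Z_k|\le v^{-1/\Lambda}$, the range $v>K^{2\Lambda}$ contributes $O(K^{2\Lambda-1})$. The range $1\le v\le K^{2\Lambda}$, and the term $f(Z_k)$ for $v<1$, are covered by the stated error. Here we use Cauchy–Schwarz and $Z_k=Y_k(\infty)$.

In what remains, replacing $\chi$ by $1$ costs $O(\gamma_k)$. Let $D=|Z_k-W_k|$. For $v$ uniform on $(0,1)$, the point $Y_k(v)$ moves from $W_k$ towards $Z_k$ by a distance with density
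$$\Lambda u^{\Lambda-1}D(D-u)^{-1-\Lambda}\ge\Lambda u^{\Lambda-1},\qquad 0<u<D/2 .$$
This law is within $1-(D/2)^\Lambda$ of $\nu$ in total variation. Applying (S.2) at $y=W_k$ shows that the remaining term is $\mathbb E\,Pf(W_k)+o(1)$. ∎

Extend $\mathcal L$ to all positive coefficients by normalizing each vector $\gamma_j$. Stationarity on the simplices then means that all partial derivatives vanish. Let $\pi_t$ be the $t$-th summand in (1) divided by the sum of all $T$ summands. For one coordinate, write $Y^t=Y_{tj}$ and
$$\widetilde\phi(y)=T\,\mathbb E[\Phi\mid Y^1=y],\qquad\widetilde\psi(y)=T\,\mathbb E[\pi_1\mid Y^1=y].$$
Both are $T$-Lipschitz functions of $\log w(y)$. At a normalized $\gamma$ we have $\partial_k\log w=1-b_k/q$, so
$$\partial_k\mathcal L=1-\int r\,\widetilde\psi\,\frac{b_k}q+\int\widetilde\phi\,\partial_kr.\tag{S.5}$$

### S.1.3 Proof of Theorem 4.2

If the theorem fails, there is a sequence with $K\to\infty$, $\Lambda\to0$ and $m\le\mathrm e^{-\epsilon}\{1-1/(2T)\}$. Along it there are stationary points with $\sum_j\|q_j-p_j\|_1\to0$ and no direction of positive curvature. The posterior may vary along the sequence, subject to (A1).

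**Step 1: the tail of $\Phi$.** Closeness in $L^1$ allows $q$ to be extremely small on small sets. We use stationarity to control their effect.

Let $\|\Phi\|=(\mathbb E\Phi^2)^{1/2}$, which is finite, and let $\sigma_k=\gamma_k\partial_kr/r$. Lemma S.2(i) gives
$$\mathbb E\sigma_k^2\le(\mathbb E|\sigma_k|\;\mathbb E|\sigma_k|^3)^{1/2}\le C(\gamma_kK)^{1/2}.$$
Multiplying (S.5) by $\gamma_k$ shows that, in every coordinate,
$$\mathbb E\sum_t\pi_t\frac{\gamma_kb_k}q(Y^t)\le CK\gamma_k^{1/4}(1+\|\Phi\|).\tag{S.6}$$

Suppose $\Phi>z\ge0$. The sample $t$ of largest weight has $\pi_t\ge1/T$, and in some coordinate $q(Y^t)\le\delta:=M\mathrm e^{-z/J}$. At that point, some $k$ satisfies $q/(\varrho+1)\le\gamma_kb_k\le\delta$. So either $\gamma_k\le\sqrt\delta$ or $0<B_k(Y^t)\le\sqrt\delta$.

By (S.6) and Markov's inequality, the first case has probability at most $CK^2\delta^{1/8}(1+\|\Phi\|)$.

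For the second case, consider a knot interval in the support of $B_k$. There $B_k$ is a polynomial whose maximum is at least $c$, by (F2). The Remez inequality bounds the measure of $\{0<B_k\le\sqrt\delta\}$ by $C\delta^{1/(2\varrho)}/K$. Also $r\le CK^2$, because some Concrete weight is at least $1/K$. So the second case has probability at most $CK^2\delta^{1/(2\varrho)}$.

Thus $\Pr(\Phi>z)\le CK^2(1+\|\Phi\|)\mathrm e^{-cz}$. Since $q_j\le CK$, we also have $\Phi\ge-C\log K$. Integrating the tail gives $\|\Phi\|\le C\log K+C\log(1+\|\Phi\|)$, and hence $\|\Phi\|\le C\log K$. We conclude that
$$\Pr(\Phi>z)\le CK^3\mathrm e^{-cz}.\tag{S.7}$$

**Step 2: choice of a direction.** Work in the first coordinate. For $K/3\le k\le2K/3$, let $I$ be the union of the supports of $b_k$ and $b_{k+1}$. The concentric dilates $5I$ have bounded overlap. By Lemma S.1(i), we can choose $k$ with
$$\int_{5I}(|q-p|+|r-p|)=o(1/K).$$
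Let $p_0$ be a value of $p$ on $I$. Applying (F2) to $q-p_0$ shows that $q=p_0+o(1)$ uniformly on $I$, that $q$ is $CK$-Lipschitz there, and that $\gamma_k,\gamma_{k+1}\asymp1/K$.

All factors $w_j(Y_{tj})$ tend to one in probability. Hence, given $Y^1=y$, we have $\pi_1\to1/T$ in probability, uniformly for $y\in I$.

Move mass from $\gamma_{k+1}$ to $\gamma_k$ at unit speed, and denote derivatives by dots. Then $\dot q=h:=b_k-b_{k+1}$, and $\Gamma:=\int h^2/p_0\asymp K$ by (F1) and (F2).

**Step 3: the second derivative.** Let $\boldsymbol r$ be the joint density of all the $Y_{tj}$, and let $h_t=(h/q)(Y^t)$. Then
$$\ddot{\mathcal L}=\int\ddot\Phi\,\boldsymbol r+2\int\dot\Phi\,\dot{\boldsymbol r}+\int\Phi\,\ddot{\boldsymbol r},$$
where
$$\dot\Phi=-\sum_t\pi_th_t,\qquad\ddot\Phi=2\sum_t\pi_th_t^2-\Big(\sum_t\pi_th_t\Big)^2 .$$

*First term.* Since $\mathbb E|h_t|=O(1)$, products from different samples contribute $O(1)$. By Step 2, the remaining terms sum to $(2-1/T)\Gamma+o(K)$.

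*Second term.* When the differentiated density and $h_t$ belong to different samples, the contribution is $O(K^\Lambda)$ by Lemma S.2(i). The remaining terms of $\int\dot\Phi\dot{\boldsymbol r}$ sum to $-K\int f\dot r$, where $f=\widetilde\psi h/(Kq)$. This function is bounded, $CK$-Lipschitz and supported in $I$.

We apply Lemma S.2(ii) at $l=k$ and $l=k+1$. If $v\ge1$ and $Y_l(v)\in I$, then $Z_l\in3I$. Since $|Y-Z_l|\le(\zeta_l/\xi_l)^{1/\Lambda}$,
$$\Pr(Z_l\in3I)\le\int_{5I}r+\Pr(\xi_l\le\zeta_l|I|^{-\Lambda})\le CK^{\Lambda-1}.$$
So the error in Lemma S.2(ii) is $o(1)$.

For $y\in I$, we have $f(y\pm u)=f(y)+O(\Lambda)$ when $u\le\Lambda/K$, and $f(y\pm u)=0$ when $u>|I|$. Both $(0,\Lambda/K]$ and $(0,|I|]$ have $\nu$-mass $m+o(1)$. Thus $Pf=mf+o(1)$ on $I$, and
$$\int\dot\Phi\,\dot{\boldsymbol r}=-m\Gamma+o(K).$$

*Third term.* By Lemma S.2(i), $\|\ddot{\boldsymbol r}\|_1\le CK^{2\Lambda}$, and $\ddot{\boldsymbol r}/\boldsymbol r$ has norm $O(K^2)$ in $L^2(\boldsymbol r)$. Splitting at $\Phi=\sqrt K$ and using (S.7) gives
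$$\Big|\int\Phi\,\ddot{\boldsymbol r}\Big|\le CK^{1/2+2\Lambda}+CK^2\{\mathbb E[\Phi^2;\Phi>\sqrt K]\}^{1/2}=o(K).$$

Altogether, $\ddot{\mathcal L}=\{2-1/T-2m+o(1)\}\Gamma$. This is positive for large $K$, a contradiction. ∎

### S.1.4 Proof of Theorem 4.3

Now $m-1+1/(2T)$ is bounded below by a positive constant. The next lemma expresses that the sampler retains at least a fraction $m$ of any spline perturbation.

**Lemma S.3.** *Let $f=\vartheta g$ on $[0,1]$, where $g$ is a spline, $\vartheta>0$, and $\log\vartheta$ is $CK$-Lipschitz. Uniformly in such $f$ and in $\ell\in[1/K,1]$,*
$$\int_0^\ell\langle f,f(\cdot+u)\rangle\,\nu(du)\ge\{m-o(1)\}\|f\|_2^2 .$$

*Proof.* By (F1) and (F2), $\|f'\|_{L^2[0,1]}\le CK\|f\|_2$ and $\|f\|_\infty^2\le CK\|f\|_2^2$. Hence $\|f(\cdot+u)-f\|_{L^2(\mathbb R)}^2\le CKu\|f\|_2^2$ for $u\le1/K$. The range $u\le\Lambda/K$ therefore contributes $\{m+o(1)\}\|f\|_2^2$. The range $\Lambda/K<u\le1/K$ has $\nu$-mass $o(1)$.

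The rest is a quadratic form with Fourier multiplier $\Lambda\int_{1/K}^\ell u^{\Lambda-1}\cos(\lambda u)\,du$. The integrand is nonnegative for $u\le1/|\lambda|$. By the second mean value theorem, the remaining range contributes at least $-2\Lambda$. ∎

Define
$$\mathcal E(f)=\int\frac fp\Big\{Qf-\Big(1-\frac1{2T}\Big)f\Big\}.$$
In $\int fQf/p$, the coefficient of $f(y)f(y+u)\,dy\,\nu(du)$ is
$$\frac{F_p^+(y)}{p(y)}+\frac{F_p^-(y+u)}{p(y+u)}=\{p(y)p(y+u)\}^{-1/2}+O(u).$$
Since $\int u\,d\nu\le\Lambda$, Lemma S.3 with $\vartheta=p^{-1/2}$ yields $\kappa>0$ such that, for large $K$,
$$\mathcal E(f)\ge\kappa\|f\|_2^2\quad\text{for every spline }f.\tag{S.8}$$

We maximize over a box around the profile (2) and show that the maximizer is interior. Put
$$s=\max(d,1/K)^\Lambda,\qquad w^0=1-T(1-s)\in[1/2,1],\qquad q_j^0=p_j/w^0 .$$
Let $x_k$ be the midpoint of the support of $B_k$. We have $|s'|\le\Lambda\min(K,1/d)$ and $1-s\le\Lambda\log(1/d)$. Hence
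$$\|q^0-p\|_2\le C\Lambda,\qquad\Big\|\sum_kq^0(x_k)B_k-q^0\Big\|_2\le C(K^{-1}+\Lambda K^{-1/2}),\tag{S.9}$$
and the second difference also tends to zero uniformly.

Fix a small $\eta\in(0,1/2)$. Constants below do not depend on $\eta$, although the required size of $K$ may. Write $|\gamma_j|=\sum_k\gamma_{jk}$, and let $\widehat\gamma$ maximize
$$\mathcal L(\gamma)-\sum_j(|\gamma_j|-1)^2\quad\text{over}\quad\gamma_{jk}=a_kq_j^0(x_k)(1+g_{jk}),\quad|g_{jk}|\le\eta.\tag{S.10}$$
Since $\mathcal L$ is scale invariant, an interior maximizer has $|\widehat\gamma_j|=1$. It is then a local maximizer of $\mathcal L$ on the simplices.

**Step 1: the $L^2$ error.** For $\gamma$ in the box, let $q_j$ be the normalized density. Put
$$e_j=q_j-p_j,\qquad \|e\|^2=\sum_j\|e_j\|_2^2,\qquad\varepsilon=\Lambda+1/K .$$
We claim that
$$\mathcal L=-\sum_j\Big\{\mathcal E_j(e_j)+\int\frac{e_j}{p_j}(\mathcal R_jp_j-p_j)\Big\}+O(\mathrm{Err}),\tag{S.11}$$
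where $\mathrm{Err}=\eta(\|e\|^2+\varepsilon^2)+\|e\|/K$.

On the box, $c\le q_j\le C$. Also $|e_j|\le C\eta$ outside $\{s<1-\eta\}$, a set of measure at most $2(1-\eta)^{1/\Lambda}=o(\Lambda^2)$. So every uniformly bounded $f$ with $\|f\|_2\le C(\|e\|+\varepsilon)$ satisfies $\int e_j^2|f|=O(\mathrm{Err})$.

By Lemma S.1(ii),
$$r_j-q_j=(\mathcal R_jp_j-p_j)+\mathcal R_je_j-e_j+O(1/K),$$
and $\mathcal R_j-Q_j$ has operator norm $O(\eta)$ on $L^2$. Let $\delta_j=w_j(Y_{1j})-1$. Using $\mathbb E\delta_j=-\int(r_j-q_j)e_j/q_j$, we obtain, up to $O(\mathrm{Err})$,
$$\mathbb E\delta_j=-\int\frac{e_j}{p_j}(\mathcal R_jp_j-p_j+Q_je_j-e_j),\qquad\mathbb E\delta_j^2=\int\frac{e_j^2}{p_j},\qquad\mathbb E|\delta_j|^3=0 .$$
The first two moments are $O(\|e\|^2+\varepsilon^2)$, so products of them are $O(\mathrm{Err})$. The weights are bounded above and below. A second-order expansion of the logarithm and independence therefore give
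$$\mathcal L=\sum_j\Big(\mathbb E\delta_j-\frac1{2T}\mathbb E\delta_j^2\Big)+O(\mathrm{Err}),$$
which is (S.11).

Each $e_j$ is within $O(1/K)$ of a spline. For small $\eta$, (S.8) and (S.11) thus give $\mathcal L\le-\frac\kappa2\|e\|^2+C\varepsilon^2$ on the box. At the center of the box, (S.9) and (S.11) show that the objective in (S.10) is at least $-C\varepsilon^2$. Hence
$$\|\widehat e\|+\sum_j\big||\widehat\gamma_j|-1\big|\le C\varepsilon.\tag{S.12}$$
The KL bound follows from $D_{KL}(q\|p)\le\sum_j\int e_j^2/p_j$.

**Step 2: the gradient at $\widehat\gamma$.** Fix a coordinate, drop the hats, and put $g=\sum_kg_kB_k$. Then $q=q^0(1+g)+o(1)$ uniformly. All weights tend to one in probability, so uniformly $\widetilde\phi=\phi(w)+o(1)$ and $\widetilde\psi=\psi(w)+o(1)$, where
$$\phi(w)=T\log\frac{T-1+w}T,\qquad\psi(w)=\frac{Tw}{T-1+w}.$$

The function $\widetilde\phi$ is bounded and $CK$-Lipschitz, and it tends to zero in $L^2$. For $v\ge1$, the density of $Y_k(v)$ is at most $C$, because that of $Z_k$ is. Also $K^{2\Lambda}$ is bounded. So (S.5) and Lemmas S.1(ii) and S.2(ii) give
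$$\partial_k\mathcal L=\int b_kG+o(1),\qquad G=1+P\phi(w)-\psi(w)\frac{Qq}q .$$
The gradient of the penalty is $o(1)$ by (S.12). Optimality in (S.10) therefore implies
$$g_k\int b_kG\ge-o(1)\quad\text{uniformly in }k.\tag{S.13}$$

We next evaluate $G$ at $q^0$. There $\phi(w^0)=T\log s$ and $\psi^0:=\psi(w^0)=w^0/s$. Let $\Lambda/K\le y\le1/2$; the other half of the interval is symmetric. Write $u=v^{1/\Lambda}$ with $v\in(0,1)$. Outside a set of $v$ of measure $o(1)$, one of two cases holds.

- We have $v<s(y)$ and $u\le\Lambda y$. Then $s$ and $q^0$ change by $o(1)$ between $y$ and $y\pm u$.
- We have $v>s(y)$ and $u\le\Lambda$. Then $y-u<0$, $F_p^+(y)=o(1)$ and $s(y+u)=v+o(1)$.

Consequently, uniformly on $\{d\ge\Lambda/K\}$,
$$Qq^0=sq^0+o(1),\qquad P\phi(w^0)=Ts\log s+T\int_s^1\log v\,dv+o(1)=w^0-1+o(1).$$
So $G=o(1)$ at $q^0$. Now expand in $g$, using $w\phi'=\psi$, $w\psi'=\psi(1-\psi/T)$ and $s(2-\psi^0/T)=1+s-1/T$. On $\{d\ge\Lambda/K\}$,
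$$G=-P(\psi^0g)-\frac{\psi^0}{q^0}Q(q^0g)+\Big(1+s-\frac1T\Big)\psi^0g+O(\eta)(|g|+\mathcal A|g|)+o(1).\tag{S.14}$$
Elsewhere $G$ is bounded.

**Step 3: from coarse to fine scales.** Fix a large integer $n$; constants do not depend on it. For $\ell\in[n/K,1]$ and $y_0\in[0,1]$, let $\omega(y)=\ell^{-1}\mathrm e^{-|y-y_0|/\ell}$. Define
$$N(\ell)=\sup_{y_0}\Big(\int\omega g^2\Big)^{1/2},\qquad\bar N(\ell)=\int_\ell^1N\,d\nu .$$
All $o(1)$ terms below are uniform in $\ell$ and $y_0$. We split $\mathcal A_\pm$ into a coarse part, $u>\ell$, and a fine part, $u\le\ell$.

Since $u^{\Lambda-1}\le2\int_u^{2u}z^{\Lambda-2}dz$, the coarse part satisfies
$$\int_\ell^1|g(y\pm u)|\,\nu(du)\le2\int_\ell^2\Lambda z^{\Lambda-1}\Big\{\frac1z\int_0^z|g(y\pm u)|\,du\Big\}dz\le C\bar N(\ell)+O(\Lambda).\tag{S.15}$$
A shift by at most $\ell$ changes $\omega$ by a bounded factor. So the fine part of $\mathcal A|g|$ has norm at most $CN(\ell)$ in $L^2(\omega)$. The set $\{d<\Lambda/K\}$ has $\omega$-mass $o(1)$. Hence $\mathcal A|g|$ and $G$ both have norm at most $C(N+\bar N)+o(1)$ in $L^2(\omega)$.

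Multiply (S.13) by $a_k\omega(x_k)$ and sum over $k$. These multipliers have a bounded sum, and
$$\Big|\sum_k\omega(x_k)g_kB_k-\omega g\Big|\le\frac Cn\,\omega\sum_k|g_k|B_k .$$
By (F2), $\sum_k|g_k|B_k$ has norm at most $CN$ in $L^2(\omega)$. Therefore
$$\int\omega gG\ge-\frac CnN(N+\bar N)-o(1).\tag{S.16}$$

Consider the fine part of $\int\omega g\{P(\psi^0g)+(\psi^0/q^0)Q(q^0g)\}$. It equals
$$\sum_\pm\int_0^\ell\!\!\int\omega(y)g(y)g(y\pm u)\Big\{F_p^\mp(y)\psi^0(y\pm u)+F_p^\pm(y)\psi^0(y)\frac{q^0(y\pm u)}{q^0(y)}\Big\}\,dy\,\nu(du).$$
The regions $u>\Lambda\ell$ and $d(y)<2\Lambda\ell$ contribute $o(1)$. Elsewhere, $\omega$, $\psi^0$ and $q^0$ change by factors $1+o(1)$ between $y$ and $y\pm u$. Since $F_p^++F_p^-=1$, the expression equals
$$2\int_0^\ell\langle f,f(\cdot+u)\rangle\,\nu(du)+o(1),\qquad f=(\omega\psi^0)^{1/2}g .$$
By Lemma S.3, it is at least $2m\int\omega\psi^0g^2-o(1)$.

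Insert this bound and (S.15) into (S.14), and use $s\le1$ and (S.16). We obtain
$$\Big(2m-2+\frac1T\Big)\int\omega\psi^0g^2\le C\Big(\eta+\frac1n\Big)N^2+CN\bar N+o(1).$$
The factor on the left is bounded below by a positive constant, and $\psi^0\ge1/2$. Take the supremum over $y_0$, with $\eta$ small and $n$ large. This gives
$$N(\ell)\le C\int_\ell^1N\,d\nu+o(1),\qquad n/K\le\ell\le1 .$$
Since $\nu$ has total mass one, Gronwall's inequality gives $\sup_\ell N(\ell)\to0$. By (F2),
$$\max_k|g_k|\le C\sqrt n\,N(n/K)\to0 .$$
Thus $\widehat\gamma$ is interior for large $K$, and (2) holds. ∎

### S.1.5 Proof of Theorem 4.4

We first compute the moments of $\mathcal Bp$. Let $p_u$ be the density of $(1-u)X+uX'$, where $X$ and $X'$ are independent draws from $p$. Put $D=|y-X'|$, and let $\pm$ be the sign of $y-X'$. For $\delta<1/2$, the substitution $z=Du/(1-u)$ gives
$$\int_\delta^1\frac{p_u(y)-p(y)}u\,du=\mathbb E\Big[\int_{D\delta/(1-\delta)}^1\frac{p(y\pm z)-p(y)}z\,dz+p(y)\log\frac{1-\delta}D\Big].$$
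As $\delta\to0$, this converges to $\mathcal Bp$ in $L^1$ by domination. The density $p_u$ has the same mean as $p$, and its variance is $\{1-2u(1-u)\}\operatorname{Var}(p)$. Hence
$$\int\mathcal Bp=\int y\,\mathcal Bp=0,\qquad\int y^2\,\mathcal Bp=-\operatorname{Var}(p).\tag{S.17}$$
In particular, $\mathcal I>0$.

Put $e_j^*=-T\Lambda\mathcal Bp_j$. Consider any sequence in the box with $\max|g_{jk}|\to0$ and $\|e\|=O(\Lambda)$. The maximizers $\widehat\gamma$ form such a sequence. Along it, (S.11) applies with arbitrarily small $\eta$. Together with Lemma S.1(ii) and $K\Lambda\to\infty$, this gives
$$\mathcal L=-\sum_j\Big\{\mathcal E_j(e_j)-\frac1T\int\frac{e_je_j^*}{p_j}\Big\}+o(\Lambda^2).$$
The measure $\nu$ concentrates at zero, so $Q$ and its adjoint converge strongly to the identity on $L^2$. The function $e_j^*/\Lambda$ is fixed. We may therefore complete the square:
$$\mathcal L=\tfrac12T\Lambda^2\mathcal I-\sum_j\mathcal E_j(e_j-e_j^*)+o(\Lambda^2).\tag{S.18}$$

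We now construct a competitor. By dominated convergence, $(q^0-p)/\Lambda\to Tp\log(1/d)$ in $L^2$. Take $g_k=\Lambda f_K(x_k)$, where the continuous functions $f_K$ converge in $L^2$, sufficiently slowly, to $-T\mathcal Bp/p-T\log(1/d)$. By (S.9) and (S.17), this choice has $\max_k|g_k|\to0$, $e_j=e_j^*+o(\Lambda)$ and $|\gamma_j|=1+o(\Lambda)$. Its value in (S.10) is $\frac12T\Lambda^2\mathcal I+o(\Lambda^2)$.

Comparing with $\widehat\gamma$ gives $\sum_j\mathcal E_j(\widehat e_j-e_j^*)\le o(\Lambda^2)$. Each $\widehat e_j-e_j^*$ has norm $O(\Lambda)$ and is within $o(\Lambda)$ of a spline in $L^2$. So (S.8) gives $\widehat e_j=e_j^*+o(\Lambda)$.

The expansion of $\widehat r_j$ now follows from Lemma S.1(ii), that of $\mathcal L(\widehat\gamma)$ from (S.18), and that of the variance from (S.17). Finally,
$$D_{KL}(\widehat q_j\|p_j)=\frac12\int\frac{\widehat e_j^{\,2}}{p_j}+O\Big(\int|\widehat e_j|^3\Big).$$
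The remainder is $o(\Lambda^2)$ by Step 1 of Section S.1.4, applied with arbitrarily small $\eta$. ∎
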